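# When Can Two Arms Synthesize Each Other? Two-side Synthetic Designs for Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-side synthetic learners estimate heterogeneous treatment effects (HTE) by imputing every treated unit from the controls and every control unit from the treated. Their theory assumes that suitable weights exist in both directions. We ask when some treatment assignment makes this true, given only that each unit is fitted by all the other units with weights of $\ell_1$ norm at most $K$. The answer changes at $K=2$. For $1\le K<2$, we construct an assignment whose root mean squared imputation error is at most $2/(2-K)$ times the largest leave-one-out error, for any number of units and latent factors. In a factor model with perturbations bounded by one, $2/(2-K)$ is also the exact minimax error over all assignments and estimators. For $K\ge2$ the minimax error is infinite, even when every weight is arbitrarily small. We also give a design that protects each individual unit, and a finite-sample risk bound for the resulting HTE learner.

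## 1 Introduction

Experiments on markets or regions often come with a long history of outcomes. The Synthetic Control (SC) method uses this history to represent a treated unit as a combination of controls (Abadie et al., 2010). To learn how effects vary over the whole population, Shen et al. (2022) also apply SC in reverse. Their two-side learners impute the missing outcome of every unit from the opposite arm, using weights of $\ell_1$ norm at most one, and regress the imputed effects on unit features.

These learners therefore need two arms that synthesize each other. This requirement is harder to meet than its one-side counterpart, because each donor added to one arm is taken from the other. An obvious necessary condition is that every unit has a good *placebo fit*, meaning a good SC built from all the remaining units. Such fits are routinely computed and do not depend on the assignment. This paper asks whether the condition is also sufficient: *if every unit can be synthesized from the others, can the units be split into two arms that synthesize each other, and at what cost?*

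**Contributions.** We make three contributions. First, we show that such a split exists whenever the placebo weights have $\ell_1$ norm at most $K<2$. The proposed Two-side Cut Design (2SCD) loses a factor of at most $2/(2-K)$ in root mean square. Under the usual constraint $K=1$, the new weights satisfy the same constraint, and the factor 2 is optimal.

Second, we determine the exact minimax error of unit-level effect estimation under bounded perturbations. It is $2/(2-K)$ for $1\le K<2$ and infinite for $K\ge2$. No other assignment or estimator can improve the constant or move the threshold.

Third, we give guarantees for individual units and for HTE estimation. At $K=1$, the Two-side Sweep Design (2SSD) keeps the worst unit's fit within a factor 6 of the best achievable by any assignment. Under 2SCD, the risk of the HTE learner is controlled by the placebo weights, with no assumption of fit between the arms.

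## 2 Related Works

**HTE estimation with panel data.** Agarwal et al. (2020) transfer SC weights across interventions under a tensor factor model. Shen et al. (2022) use such weights in both directions. Both works assume that the target unit is represented by the relevant arm. Levi et al. (2024) also estimate HTE for a given treatment pattern. We study whether a suitable pattern exists.

**Experimental design with SC.** Doudchenko et al. (2021) select treated units by mixed-integer programming and prove NP-hardness. Abadie and Zhao (2021) bound the bias of SC designs under conditions on the fit that the design attains. Lu et al. (2022) give a globally convergent algorithm, assuming that a unique exactly balancing design exists. These designs target aggregate effects or effects on the treated. Addanki et al. (2022) target all individual effects in a linear model with observed covariates. Their error bound grows with the norms of the regression coefficients, whereas Theorem 3 below allows arbitrary coefficients. To our knowledge, no earlier result derives two-side fit from placebo fit.

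**Partitions of matrices and vectors.** Lovász (1966) used maximum cuts to limit the number of neighbors a vertex has in its own class. K. Ball extended the argument to nonsymmetric matrices by weighting with a Perron vector (see Alon, 2006). His theorem splits a nonnegative matrix with zero diagonal and row sums at most one into $k$ classes, with within-class row sums at most $2/k$. This gives no information for two arms. We borrow the weighted cut, but use different weights to obtain a sharp bound on an inverse matrix. The two passes of 2SSD are modeled on Chvátal and Lovász (1974) and Kreutzer et al. (2017). Marcus et al. (2015) split vectors of small leverage into two spectrally comparable halves, which controls the $\ell_2$ norm of weights across the halves. We show that the corresponding $\ell_1$ statement fails.

## 3 Problem Formulation

### 3.1 Setup

There are $N\ge2$ units with features $X_i$ and potential outcomes $Y_{i,t}(0),Y_{i,t}(1)$. We observe $Y_{i,t}=Y_{i,t}(0)$ for $t\le T_0$. We then choose $D\in\{0,1\}^N$ and observe $Y_{i,t}=Y_{i,t}(D_i)$ for $T_1$ further periods. A bar denotes an average over these $T_1$ periods.

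Each unit has a *profile* $y_i\in\mathbb R^r$, such as its pre-treatment trajectory or its factor loading. A *placebo matrix* is an $N\times N$ matrix $W$ with zero diagonal. Its rows are denoted by $w_i$, and its *radius* is $\max_i\|w_i\|_1$. A *cross matrix* for $D$ is a matrix $B$ with $b_{ij}=0$ whenever $D_i=D_j$.

Let $A=(a_{ij})=(|w_{ij}|)$. For any matrix $G$, write $G=G_=+G_{\ne}$, where $G_=$ keeps the entries with $D_i=D_j$. For a nonnegative vector $\mu$, write $\|z\|_\mu^2=\sum_i\mu_iz_i^2$. An unmarked norm is Euclidean.

The placebo error and the cross error of unit $i$ are

$$\delta_i=\min_{\|w\|_1\le1}\Big\|y_i-\sum_{j\ne i}w_jy_j\Big\|,\qquad \delta_i(D)=\min_{\|b\|_1\le1}\Big\|y_i-\sum_{j:D_j\ne D_i}b_jy_j\Big\|.$$

Clearly $\delta_i(D)\ge\delta_i$. For exact synthesis, define the cross radius

$$R_i(D)=\inf\Big\{\|b\|_1:\ y_i=\sum_{j:D_j\ne D_i}b_jy_j\Big\},\qquad \inf\emptyset=\infty.$$

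For $K\ge1$ and $0<\epsilon\le\infty$, let $\mathcal P(K,\epsilon)$ contain all panels $(y_1,\dots,y_N)$, with any $N$ and $r$, such that $y_i=\sum_jw_{ij}y_j$ for every $i$, for some placebo matrix of radius at most $K$ with all $|w_{ij}|\le\epsilon$.

### 3.2 Causal Estimands of Interest

Our first estimand is the Individual Treatment Effect (ITE). To isolate the role of the assignment, suppose that the profiles are known loadings and that there is one experimental period, with

$$Y_i(a)=y_i'f(a)+\xi_i(a),\qquad f(a)\in\mathbb R^r,\quad|\xi_i(a)|\le1. \tag{1}$$

The minimax error for the ITE $\Delta_i=Y_i(1)-Y_i(0)$ is

$$\mathcal E_i(D)=\inf_{\widehat\Delta}\ \sup_{f,\xi}\ |\widehat\Delta-\Delta_i|,$$

where $\widehat\Delta$ ranges over all functions of the profiles and the observed outcomes. The worst case is taken separately for each unit.

Our second estimand is the HTE function. Here the loadings are unknown, and we use the following assumptions instead of (1).

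**Assumption 3.1** (Noise). $Y_{i,t}(a)=M_{i,t}(a)+\varepsilon_{i,t}(a)$, where $M$ is nonrandom and $\varepsilon_{i,t}(a)\sim N(0,\sigma^2)$. The pairs $\{\varepsilon_{i,t}(0),\varepsilon_{i,t}(1)\}$ are independent over $(i,t)$.

**Assumption 3.2** (Transfer). For $a=0,1$ and all $v\in\mathbb R^N$,

$$\{v'\bar M(a)\}^2\le\kappa^2\,T_0^{-1}\sum_{t\le T_0}\{v'M_t(0)\}^2.$$

Assumption 3.2 says that linear relations among units carry over to the experiment. It holds in any factor model $M_{i,t}(a)=u_i'f_t(a)$ for which $\Sigma=T_0^{-1}\sum_{t\le T_0}f_t(0)f_t(0)'$ is nonsingular, with $\kappa^2=\max_a\bar f(a)'\Sigma^{-1}\bar f(a)$.

Fix a $d$-dimensional linear space $\mathcal F$ of functions of the features. The target $\tau(\cdot)$ is the least squares fit in $\mathcal F$ to the mean effects $\tau_i=\bar M_i(1)-\bar M_i(0)$. It is the HTE function when $\mathcal F$ is correctly specified.

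## 4 Methodology

### 4.1 The Two-side Cut Design

After the units are split, some placebo donors of a unit lie in its own arm and cannot be used. We replace each of them by its own placebo fit, and repeat until all the weight has reached the opposite arm. This produces the weights and amplification factors

$$B=\sum_{k\ge0}W_=^k\,W_{\ne},\qquad h=\sum_{k\ge0}A_=^k\mathbf 1. \tag{2}$$

For simplex weights, $h_i$ is the expected time that the Markov chain $W$ takes to leave the arm of unit $i$. A good assignment keeps $h$ small.

> **Algorithm 1: Two-side Cut Design (2SCD)**
>
> **Input:** $K\in[1,2)$, a tolerance $\gamma\ge0$, a placebo matrix $W$ of radius at most $K-\gamma$, and a positive probability vector $\mu$.
>
> **Step 1. Donor loads:** Solve $\pi=\mu+\frac12A'\pi$, and set $c_{ij}=\pi_ia_{ij}+\pi_ja_{ji}$.
>
> **Step 2. Local search:** Start from any $D$. While some unit $i$ satisfies $\sum_{j:D_j=D_i}c_{ij}>\sum_{j:D_j\ne D_i}c_{ij}+\gamma\pi_i$, move it to the other arm.
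>
> **Step 3. Randomization:** Exchange the two arms with probability $1/2$.
>
> **Step 4. Cross weights:** Return $D$ and $B=(I-W_=)^{-1}W_{\ne}$.

The vector $\mu$ gives the importance of each unit. The load $\pi_i$ also counts the importance that unit $i$ inherits by serving as a donor.

After the experiment, we impute $\tilde\Delta_i=(2D_i-1)\{\bar Y_i-(B\bar Y)_i\}$ and let $\widehat\tau$ be the least squares fit in $\mathcal F$ to these values.

**Remark 4.1.** Every unit is treated with probability $1/2$. At this propensity score, the two-side doubly robust pseudo-outcome of Shen et al. (2022) equals the imputed ITE. Hence $\widehat\tau$ is their final regression, applied to all units with the weights $B$.

### 4.2 The Two-side Sweep Design

When every unit needs a guarantee, we use the following procedure. Given $W$, it finds $D$ in $O(N^2)$ operations.

> **Algorithm 2: Two-side Sweep Design (2SSD)**
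>
> **Input:** $K\in[1,5/4)$ and a placebo matrix $W$ of radius at most $K$.
>
> **Step 1. Forward sweep:** Set $F=\emptyset$. For $i=1,\dots,N$, compute $x_i=\sum_{j<i,\,j\in F}a_{ij}$, and add $i$ to $F$ if $x_i\le1/2$.
>
> **Step 2. Backward sweep:** Set $D=0$. For $i\in F$ in decreasing order, compute $t_i=\sum_{j>i}a_{ij}D_j$, and set $D_i=1$ if $x_i+t_i\le(1+4K)/6$.
>
> **Step 3.** Apply Steps 3 and 4 of Algorithm 1.

## 5 Theory

We first bound the cost of splitting, then show that the bounds are sharp, and finally turn to HTE estimation. Proofs are given in the appendix. For $K<2$, write

$$\Lambda=\frac{2}{2-K}.$$

**Lemma 5.1** (Substitution). *Suppose that $W$ has radius at most $K$ and that $h$ in (2) is finite. Then $B$ is a cross matrix, $I-B=(I-W_=)^{-1}(I-W)$, and*

$$\|b_i\|_1\le1+(K-1)h_i,\qquad\Big\|y_i-\sum_jb_{ij}y_j\Big\|\le h_i\max_l\Big\|y_l-\sum_jw_{lj}y_j\Big\|.$$

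*If the rows of $W$ lie in the unit $\ell_1$ ball, or in the simplex, then so do the rows of $B$.*

**Theorem 1** (Cost of splitting under 2SCD). *Algorithm 1 terminates, and makes at most $K\Lambda/(\gamma\min_i\mu_i)$ moves if $\gamma>0$. The vector $\nu=\pi/\Lambda$ satisfies $\sum_i\nu_i\le1$, and*

$$\|(I-B)z\|_\mu\le\frac2{2-K}\,\|(I-W)z\|_\nu\qquad\text{for all }z\in\mathbb R^N. \tag{3}$$

*Moreover,*

$$\|h\|_\mu\le\frac2{2-K},\qquad\Big(\sum_i\mu_i\|b_i\|_1^2\Big)^{1/2}\le\frac K{2-K}. \tag{4}$$

Since (3) holds for every $z$, it covers both potential outcomes in every period. For example, take $K=1$ and a fixed $W$ whose placebo residuals have mean zero and variance at most $s^2$ under both treatments. Then the two-side equations postulated by Shen et al. (2022) hold under 2SCD, with weights in the unit $\ell_1$ ball and mean-zero errors of average variance at most $4s^2$.

Applying (3) to each coordinate of the profiles, with the best placebo weights of radius one, gives

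$$\sum_i\mu_i\,\delta_i(D)^2\le4\max_i\delta_i^2. \tag{5}$$

For uniform $\mu$ and $0<\gamma\le1/2$, the input $K=1+\gamma$ gives the factor $2/(1-\gamma)$ in place of 2, after $O(N/\gamma)$ moves.

**Theorem 2** (Guarantees for every unit). *Let $W$ have radius at most $K$.*

*(a) If $1\le K<5/4$, Algorithm 2 gives $\max_ih_i\le6/(5-4K)$. In particular, with the best placebo weights of radius one,*

$$\max_i\delta_i(D)\le6\max_i\delta_i\le6\min_{D^*}\max_i\delta_i(D^*).$$

*(b) If $1\le K<2$, there is a random assignment with $\Pr(D_i=1)=1/2$ and $\mathbb E(h_i^2)\le\Lambda^2$ for every $i$.*

The next theorem shows that the constant and the threshold in Theorem 1 belong to the estimation problem itself.

**Theorem 3** (Exact minimax error). *Under model (1), for every $0<\epsilon\le\infty$,*

$$\sup_{\mathcal P(K,\epsilon)}\ \min_D\ \Big\{\frac1N\sum_i\mathcal E_i(D)^2\Big\}^{1/2}=\begin{cases}\dfrac2{2-K},&1\le K<2,\\[2mm]\infty,&K\ge2.\end{cases}$$

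The value does not depend on $\epsilon$, so spreading the weights over many donors does not help in the worst case. The $\ell_2$ norm behaves differently. A panel in $\mathcal P(K,\epsilon)$ has leverage scores at most $\|w_i\|^2\le K\epsilon$. When $K\epsilon$ is small, the partition theorem of Marcus et al. (2015) therefore gives exact cross weights of $\ell_2$ norm $O(\sqrt{K\epsilon})$. For $K\ge2$, our proof shows that their $\ell_1$ norms admit no bound in terms of $K$ and $\epsilon$.

**Theorem 4** (Lower bounds at radius one).

*(a) For every $C<2$, there is a panel with $\max_i\delta_i\le1$ such that $N^{-1}\sum_i\delta_i(D)\ge C$ for all $D$.*

*(b) For every $C<1+\sqrt2$, there is a panel with $\max_i\delta_i\le1$ such that $\max_i\delta_i(D)\ge C$ for all $D$.*

*In both cases, simplex weights achieve placebo errors at most one.*

Thus the constant in (5) is optimal. Protecting every unit in the realized assignment costs strictly more than protecting the average unit.

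**Theorem 5** (Risk of the HTE learner). *Suppose Assumptions 3.1 and 3.2 hold. Let $W$ be any function of the pre-treatment data that is a valid input to Algorithm 1, take $\mu$ uniform, and put*

$$\rho^2=\max_i\frac1{T_0}\sum_{t\le T_0}\{M_{i,t}(0)-w_i'M_t(0)\}^2.$$

*Then, conditionally on the pre-treatment data,*

$$\mathbb E\Big[\frac1N\sum_i\{\widehat\tau(X_i)-\tau(X_i)\}^2\Big]\le\Lambda^2\Big(\kappa^2\rho^2+\frac{9\sigma^2d\,\max_i\nu_i}{T_1}\Big).$$

The first term comes from the placebo fit and the second from experimental noise. The load $\max_i\nu_i$ is known before the experiment. It is at most $1/N$ when the columns of $W$ also have $\ell_1$ norm at most $K$, and the second term is then of order $d/(NT_1)$. The same data may be used to choose both the weights and the assignment.

**Corollary 5.1.** *In Theorem 5, let each $w_i$ be the pre-treatment least squares fit over $\mathcal W_i=\{w:\|w\|_1\le K-\gamma,\ e_i'w=0\}$. Suppose that $|M_{i,t}(0)|\le M_{\max}$ for $t\le T_0$ and that $\log N\le T_0$. Then, for a universal constant $C_0$,*

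$$\mathbb E(\rho^2)\le\max_i\min_{w\in\mathcal W_i}\Big[\frac1{T_0}\sum_{t\le T_0}\{M_{i,t}(0)-w'M_t(0)\}^2+\sigma^2\|w\|^2\Big]+C_0\sigma(\sigma+M_{\max})\sqrt{\frac{\log N}{T_0}}.$$

The first term is small when the latent trajectories have placebo fits with diluted weights, a condition of the kind used by Ferman (2021).

## 6 Examples

We illustrate the results with three cases that can be computed exactly.

**Randomization can fail at $K=1$.** Let each of $r$ linearly independent profiles appear twice. If $r$ units are treated completely at random, a unit shares its arm with its twin with probability $(r-1)/(2r-1)$, and then $\mathcal E_i(D)=\infty$. Algorithm 1 separates every pair and gives $\mathcal E_i(D)=2$.

**Every assignment can fail at $K=2$.** Let $y_1,y_2$ be linearly independent and let $y_3=y_1+y_2$. Each profile is a combination of the other two with coefficients $\pm1$. Two of the units must share an arm, and neither lies in the span of the opposite arm.

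**Substitution is needed.** Let $w_{12}=w_{23}=w_{31}=1$. Every assignment leaves some unit with all its weight in its own arm, so unavailable donors cannot simply be dropped. With $D_1=D_2\ne D_3$, formula (2) gives $h=(2,1,1)$.

## 7 Discussions

We have shown that placebo fit implies two-side fit under a suitable assignment when the radius is below 2, and we have found the exact minimax cost.

Several questions remain open. First, the best constant for the worst unit at $K=1$ lies between $1+\sqrt2$ and 6, and we have not determined it. We also do not know how far beyond $K=5/4$ a bound of this kind extends. Second, our designs do not fix the sizes of the arms, which matters under a treatment budget. Finally, Assumption 3.2 cannot be checked before the experiment. A design can balance only the structure that is visible in the pre-treatment data.

## Appendix A: A Family of Hard Panels

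Both lower bounds use the following construction. Let $P$ be a stochastic matrix with zero diagonal on a set $V$ of size $n$. Fix $\theta,\eta>0$, an integer $J\ge1$ and a prime $q$. With $e_v$ denoting standard basis vectors, put

$$\alpha_v=\eta^{-1}\Big(e_v-\theta\sum_uP_{vu}e_u\Big).$$

The panel lies in $\mathbb R^V\otimes\mathbb R^{\mathbb F_q^3}$ and has two kinds of units.

- For each $v\in V$ and each affine line $L\subset\mathbb F_q^3$, there is one *core* unit $(v,L)$ with profile $q^{-1}e_v\otimes\mathbf 1_L$.
- For each $v\in V$ and each point $s\in\mathbb F_q^3$, there are $J+1$ copies of an *anchor* $(v,s)$ with profile $\alpha_v\otimes e_s$.

Each anchor is the average of its $J$ other copies. Each core unit satisfies

$$y_{(v,L)}=\theta\sum_uP_{vu}\,y_{(u,L)}+\frac\eta q\sum_{s\in L}y_{(v,s)}. \tag{A.1}$$

There are at least $q^4$ lines, so the anchors form a fraction at most $(J+1)/q$ of the panel.

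Two distinct lines share at most one point. Hence, for $g\in\mathbb R^V$, the inner product of $g\otimes\mathbf 1_L$ with a profile is

$$\begin{cases}g_u&\text{at the core unit }(u,L),\\ 0\text{ or }g_u/q&\text{at a core unit }(u,L^*)\text{ with }L^*\ne L,\\ \eta^{-1}(g-\theta Pg)_u&\text{at an anchor }(u,s)\text{ with }s\in L,\\ 0&\text{at all other anchors.}\end{cases} \tag{A.2}$$

Given an assignment $D$ and a line $L$, we color each $u\in V$ by $D_{(u,L)}$, and define $P_=$ from this coloring.

We use two published results.

**Lemma A.1** (Lubotzky et al., 1988). *For infinitely many $m$, there are $m$-regular graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt{m-1}$.*

**Lemma A.2** (Blakley and Roy, 1965). *If $G$ is a symmetric $n\times n$ matrix with nonnegative entries, then $n^{-1}\mathbf 1'G^k\mathbf 1\ge(n^{-1}\mathbf 1'G\mathbf 1)^k$ for all integers $k\ge0$.*

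## Appendix B: Proofs

### B.1 Proof for Lemma 5.1

Since $h$ is finite, $\sum_kW_=^k$ converges absolutely to $(I-W_=)^{-1}$. This matrix is block diagonal with respect to the arms, so $B$ is a cross matrix. Also,

$$I-B=(I-W_=)^{-1}(I-W_=-W_{\ne})=(I-W_=)^{-1}(I-W).$$

Row $i$ of $(I-W_=)^{-1}$ has $\ell_1$ norm at most $h_i$, which gives the error bound. Entrywise,

$$|B|\mathbf 1\le\sum_kA_=^kA_{\ne}\mathbf 1\le\sum_kA_=^k(K\mathbf 1-A_=\mathbf 1)=Kh-(h-\mathbf 1).$$

This proves the bound on $\|b_i\|_1$, and the case $K=1$ gives the claim about the unit ball. Finally, $W\ge0$ implies $B\ge0$, and $W\mathbf 1=\mathbf 1$ implies $B\mathbf 1=\mathbf 1$. ∎

### B.2 Proof for Theorem 1

**Step 1: Bound the weight within each arm.** The series $\pi=\sum_k2^{-k}(A')^k\mu$ converges. It satisfies $\pi\ge\mu$ and $\sum_i\pi_i\le\sum_k(K/2)^k=\Lambda$.

Moving unit $i$ increases the weight of the cut by more than $\gamma\pi_i$. The total weight is $\sum_{i<j}c_{ij}\le K\Lambda$, and there are finitely many assignments. This proves both claims about termination.

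Since $A'\pi=2(\pi-\mu)$, we have $\sum_jc_{ij}\le(K-\gamma)\pi_i+2(\pi_i-\mu_i)$. At termination, therefore,

$$\sum_{j:D_j=D_i}c_{ij}\le\frac12\Big(\sum_jc_{ij}+\gamma\pi_i\Big)\le\frac{2+K}2\,\pi_i-\mu_i.$$

Exchanging the arms preserves this inequality.

**Step 2: Bound the inverse.** Let $G$ be either $W_=$ or $A_=$. For any $x\in\mathbb R^N$,

$$\sum_i\pi_ix_i(Gx)_i\le\sum_{i,j:D_i=D_j}\pi_ia_{ij}\frac{x_i^2+x_j^2}2=\frac12\sum_ix_i^2\sum_{j:D_j=D_i}c_{ij}\le\frac{2+K}4\|x\|_\pi^2-\frac12\|x\|_\mu^2.$$

Taking $G=A_=$ and $x$ a Perron eigenvector shows that $A_=$ has spectral radius at most $(2+K)/4<1$. Hence $h$ is finite.

Now put $g=(I-G)x$. Since $1-(2+K)/4=1/(2\Lambda)$, the last display and Young's inequality give

$$\frac1{2\Lambda}\|x\|_\pi^2+\frac12\|x\|_\mu^2\le\sum_i\pi_ix_ig_i\le\frac1{2\Lambda}\|x\|_\pi^2+\frac\Lambda2\|g\|_\pi^2.$$

The terms in $\|x\|_\pi^2$ cancel. Using $\pi=\Lambda\nu$, we obtain

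$$\|(I-G)^{-1}g\|_\mu\le\Lambda\|g\|_\nu\qquad\text{for all }g\in\mathbb R^N. \tag{B.1}$$

**Step 3: Conclude.** Taking $G=W_=$ and $g=(I-W)z$ proves (3), by Lemma 5.1. Taking $G=A_=$ and $g=\mathbf 1$ proves $\|h\|_\mu\le\Lambda$. Lemma 5.1 and the triangle inequality then bound the second quantity in (4) by $1+(K-1)\Lambda=K/(2-K)$. ∎

### B.3 Proof for Theorem 2

**Part (a).** Let $C=6/(5-4K)$ and $H=C/2+1\le C$. Then $(K-1)C=(C-6)/4$, and the threshold in the backward sweep equals $1-1/C$.

Consider the assignment before the arms are exchanged. Set $\ell_i=H$ for control units in $F$, and $\ell_i=C$ for all other units. We show that $\mathbf 1+A_=\ell\le\ell$ by checking three cases.

- Suppose $i$ is treated. All treated units lie in $F$, so
$$1+(A_=\ell)_i\le1+C(x_i+t_i)\le C.$$

- Suppose $i\notin F$, so that $x_i>1/2$. Each unit in $F$ either is treated or has label $H$. Hence
$$1+(A_=\ell)_i\le1+KC-(C-H)x_i\le1+C+\frac{C-6}4-\frac{C-2}4=C.$$

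- Suppose $i\in F$ is a control, so that $x_i\le1/2$ and $x_i+t_i>1-1/C$. Then
$$1+(A_=\ell)_i\le1+Hx_i+C(K-x_i-t_i)\le2+\frac H2+\frac{C-6}4=H.$$

Iterating the inequality gives $h\le\ell\le C\mathbf 1$. The remaining claim follows from Lemma 5.1 and $\delta_i\le\delta_i(D^*)$.

**Part (b).** Let $\mathcal D$ be the finite set of assignments for which $h$ is finite. By Theorem 1, $\min_{D\in\mathcal D}\sum_i\mu_ih_i^2\le\Lambda^2$ for every positive probability vector $\mu$. By continuity, the same holds for every probability vector. Von Neumann's minimax theorem gives a distribution on $\mathcal D$ with $\mathbb E(h_i^2)\le\Lambda^2$ for all $i$. Exchanging the arms with probability $1/2$ leaves $h$ unchanged. ∎

### B.4 Proof for Theorem 3

We reduce the minimax error to the cross radius, and then bound that radius from below on the panels of Appendix A.

**Step 1: Show that $\mathcal E_i(D)=1+R_i(D)$.** This is the usual duality of optimal recovery (Micchelli and Rivlin, 1977). Imputation with exact cross weights $b$ has error at most $1+\|b\|_1$. For the converse, linear programming duality gives

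$$R_i(D)=\sup\{y_i'\varphi:\ |y_j'\varphi|\le1\text{ whenever }D_j\ne D_i\}. \tag{B.2}$$

Take a feasible $\varphi$ and let $a=1-D_i$. Set $f(a)=\varphi$, $\xi_i(a)=1$, and $\xi_j(a)=-y_j'\varphi$ for the units in arm $a$. Set all other parameters to zero. Under these parameters and under their negatives, every observed outcome is zero. The two values of $\Delta_i$ are $\pm(1+y_i'\varphi)$. Hence $\mathcal E_i(D)\ge1+y_i'\varphi$, which proves the identity.

For $K<2$, Theorem 1 supplies exact cross weights, and (4) gives the upper bound $1+K/(2-K)=\Lambda$. For $K=1$, a sufficiently large panel of identical nonzero profiles lies in $\mathcal P(1,\epsilon)$ and has $R_i(D)\ge1$, which matches this bound.

It remains to treat $K>1$. Fix $R<K/(2-K)$ if $K<2$, and any $R<\infty$ otherwise. It suffices to find a panel in $\mathcal P(K,\epsilon)$ with $N^{-1}\sum_iR_i(D)\ge R$ for all $D$.

**Step 2: Choose the panel.** The series $1+(K-1)\sum_{k\ge0}(K/2)^k$ equals $K/(2-K)$ for $K<2$ and diverges otherwise. We can therefore choose an integer $k_0\ge1$ and $\theta\in(1,K)$ such that

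$$1+(\theta-1)\sum_{k<k_0}(\theta/2)^k>R.$$

Put $\eta=K-\theta$. Choose a degree $m\ge4$ from Lemma A.1 so large that $\vartheta=\theta(m-1)/m>1$, $\theta/m\le\epsilon$, $\theta^{k_0+1}/m\le\eta$, and

$$R^*:=1+(\vartheta-1)\sum_{k<k_0}\vartheta^k\Big\{\Big(\frac12-\frac1{\sqrt m}\Big)^k-\frac km\Big\}>R.$$

Choose $k_1>k_0$ with $\theta\vartheta^{k_0-k_1}\le\eta$. Let $P$ be the simple random walk on a graph from Lemma A.1 with degree $m$ and girth greater than $2k_1+1$.

Finally, take $J\ge\max(1,1/\epsilon)$ and a prime $q\ge\max(\theta^{k_0},\eta/\epsilon)$ such that $\{1-(J+1)/q\}R^*\ge R$. By (A.1), the resulting panel lies in $\mathcal P(K,\epsilon)$.

**Step 3: Construct a dual vector.** Fix an assignment $D$, a line $L$ and a vertex $v$. The ball of radius $k_1$ around $v$ induces a tree. Let $|u|$ denote depth in this tree, and let $Z_0=v,Z_1,\dots,Z_{k_1}$ be a uniform non-backtracking walk. Let $\zeta$ be the smaller of $k_0$ and the first time at which the walk has a color different from that of $v$. Define

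$$g_u=\mathbb E\big(\vartheta^{\zeta-|u|}\mid Z_{|u|}=u\big)$$

on the ball, and $g_u=0$ elsewhere. Then $0\le g\le\theta^{k_0}$. If $u$ is in the ball and has the opposite color to $v$, then $\zeta\le|u|$ on the conditioning event, so $g_u\le1$.

We next check that $|(g-\theta Pg)_u|\le\eta$ for every $u$.

- At the root, $g_v=\vartheta(Pg)_v$. The absolute difference is $(\theta/m)(Pg)_v\le\eta$.
- If $0<|u|<k_1$, conditioning on the next step shows that $g_u$ is $\theta/m$ times the sum of $g$ over the children of $u$. The absolute difference is the parent's contribution, which is at most $\theta^{k_0+1}/m\le\eta$.
- If $|u|=k_1$, then $0\le g_u\le\vartheta^{k_0-k_1}\le\eta$. Only the parent contributes to $Pg$, so $0\le\theta(Pg)_u\le\eta$ as well.
- If $u$ is outside the ball, its neighbors in the ball have depth $k_1$. Thus $\theta(Pg)_u\le\theta\vartheta^{k_0-k_1}\le\eta$.

By (A.2) and $q\ge\theta^{k_0}$, the vector $g\otimes\mathbf 1_L$ is feasible in (B.2) for the unit $(v,L)$. Therefore

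$$R_{(v,L)}(D)\ge g_v=\mathbb E(\vartheta^\zeta)=1+(\vartheta-1)\sum_{k<k_0}\vartheta^k\Pr\nolimits_v(\zeta>k). \tag{B.3}$$

**Step 4: Average over the units.** Encode the coloring by $\chi\in\{-1,1\}^V$. The eigenvalue bound gives

$$n^{-1}\mathbf 1'P_=\mathbf 1=\tfrac12(1+n^{-1}\chi'P\chi)\ge\tfrac12-m^{-1/2}.$$

By Lemma A.2, a simple random walk from a uniform vertex keeps its color for $k$ steps with probability at least $(1/2-m^{-1/2})^k$. It backtracks during these steps with probability at most $k/m$. Given that it does not backtrack, it is a uniform non-backtracking walk. Thus, for $k<k_0$,

$$n^{-1}\sum_v\Pr\nolimits_v(\zeta>k)\ge(1/2-m^{-1/2})^k-k/m.$$

By (B.3), the core units on each line have average cross radius at least $R^*$. Core units form a fraction at least $1-(J+1)/q$ of the panel. Hence $N^{-1}\sum_iR_i(D)\ge R$. ∎

### B.5 Proof for Theorem 4

**Step 1: Turn exit times into cross errors.** Use the panel of Appendix A with $\eta\in(0,1)$, $\theta=1-\eta$ and $J=1$. Multiply every profile by $Q>0$. Then append one coordinate, equal to $0$ for core units and $-1/\eta$ for anchors. The weights in (A.1) lie in the simplex and now leave a residual of norm one. The anchors are still fitted exactly, so $\max_i\delta_i\le1$.

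Fix $D$, $L$ and $v$. Let $h^\theta=\sum_k(\theta P_=)^k\mathbf 1$, so that $h^\theta\le\eta^{-1}\mathbf 1$. Let $x$ equal $h^\theta$ on the color class of $v$, and zero elsewhere. Then $(x-\theta Px)_u=1$ on that class, and $(x-\theta Px)_u\in[-\theta/\eta,0]$ on the other class. Put $c=\eta^{-2}$ and

$$\varphi=\big(Q^{-1}(x+c\mathbf 1)\otimes\mathbf 1_L,\ 1\big).$$

By (A.2), the inner product of $\varphi$ with a profile is

- $c+x_u$ at the core unit $(u,L)$;
- in $[0,c]$ at every other core unit, since $q\ge2$;
- $c+\eta^{-1}\{(x-\theta Px)_u-1\}\in[0,c]$ at an anchor $(u,s)$ with $s\in L$;
- $-1/\eta$ at every other anchor.

Thus $|\varphi'y_j|\le c$ for every unit $j$ in the arm opposite to $(v,L)$, while $\varphi'y_{(v,L)}=c+h_v^\theta$. It follows that

$$\delta_{(v,L)}(D)\ge\frac{h^\theta_v}{\|\varphi\|}\ge\frac{h^\theta_v}{(1+4c^2nq/Q^2)^{1/2}}. \tag{B.4}$$

The denominator does not depend on $D$ and tends to one as $Q\to\infty$.

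**Step 2: Prove part (a).** Let $P_{uv}=1/(n-1)$ for $u\ne v$. Every coloring has $n^{-1}\mathbf 1'P_=\mathbf 1\ge p_n:=(n-2)/(2n-2)$. By Lemma A.2, the average of $h^\theta$ is at least $1/(1-\theta p_n)$. This exceeds $C$ when $n$ is large and $\theta$ is close to one. Taking $q$ large, and then $Q$ large, proves (a) through (B.4).

**Step 3: Prove part (b).** We may assume $1<C<1+\sqrt2$, so that $\lambda=(1+1/C)^2/2>1$.

Start with a chain on two states that move to each other. At each subsequent stage, add a directed triangle for every pair of distinct existing states $u,v$. Each state of this triangle moves to the next with probability $1/C$, and to each of $u$ and $v$ with probability $(1-1/C)/2$. Existing transitions do not change. Stop after $k$ stages, where $\lambda^k>C^2$, and call the resulting chain $P$.

Suppose that some coloring has all exit times $h=\sum_lP_=^l\mathbf 1$ at most $C$. The two initial states must have different colors. Let $H_{a,j}\in[1,C]$ be the largest exit time among states of color $a$ present after stage $j$.

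For $j<k$, consider the triangle added at stage $j+1$ for two states attaining $H_{0,j}$ and $H_{1,j}$. Two consecutive states of this triangle share a color $a$. The second has exit time at least

$$\beta=1+\tfrac12(1-1/C)H_{a,j}\ge\tfrac12(1+1/C)H_{a,j},$$

where we used $H_{a,j}\le C$. The first therefore has exit time at least $\beta+\beta/C\ge\lambda H_{a,j}$.

Hence the product $H_{0,j}H_{1,j}$ grows by a factor of at least $\lambda$ at every stage. This gives $C^2\ge\lambda^k$, a contradiction.

Every coloring thus has a state with exit time greater than $C$. There are finitely many colorings, and $h^\theta\uparrow h$ as $\theta\uparrow1$. So for some $\theta<1$, every coloring has $\max_vh_v^\theta>C$. Taking $Q$ large in (B.4) proves (b). ∎

### B.6 Proof for Theorem 5

Condition on the pre-treatment data and on $D$. Let $S=\operatorname{diag}(2D_i-1)$, and let $\bar\varepsilon\sim N(0,\sigma^2I/T_1)$ be the averaged noise in the observed outcomes. Define $g_i=\{(I-W)\bar M(1-D_i)\}_i$. Assumption 3.2 gives $|g_i|\le\kappa\rho$.

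Since $B$ is a cross matrix and $(I-W_=)^{-1}$ is block diagonal, Lemma 5.1 gives

$$(\tilde\Delta_i-\tau_i)_{i\le N}=S(I-W_=)^{-1}g+S(I-B)\bar\varepsilon.$$

The error of $\widehat\tau$ at the observed features is the image of this vector under an orthogonal projection of rank at most $d$. The second term has mean zero, so the two contributions to the risk add. By (B.1), the first term contributes at most $\Lambda^2\kappa^2\rho^2$.

For the second term, Cauchy–Schwarz and $A'\nu\le2\nu$ give

$$\|Wz\|_\nu^2\le K\sum_{i,j}\nu_ia_{ij}z_j^2\le4\|z\|_\nu^2.$$

Thus $\|(I-W)z\|_\nu\le3\|z\|_\nu$, and (3) yields $N^{-1}\|I-B\|_{\rm op}^2\le9\Lambda^2\max_i\nu_i$. The second term therefore contributes at most

$$\frac{\sigma^2d}{NT_1}\|I-B\|_{\rm op}^2\le\frac{9\Lambda^2\sigma^2d\max_i\nu_i}{T_1}.\qquad∎$$

### B.7 Proof for Corollary 5.1

We use the standard basic inequality for $\ell_1$-constrained least squares. Let

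$$\widehat\Gamma=T_0^{-1}\sum_{t\le T_0}Y_tY_t',\qquad\Gamma=T_0^{-1}\sum_{t\le T_0}M_t(0)M_t(0)'+\sigma^2I,$$

and let $U$ be the largest absolute entry of $\widehat\Gamma-\Gamma$. Each entry is an average of independent centered variables with sub-exponential norm $O\{\sigma(\sigma+M_{\max})\}$. Bernstein's inequality, a union bound and $\log N\le T_0$ give

$$\mathbb E(U)=O\Big\{\sigma(\sigma+M_{\max})\sqrt{\log N/T_0}\Big\}.$$

For $w\in\mathcal W_i$ we have $\|e_i-w\|_1\le3$, so the two quadratic forms differ by at most $9U$ at $e_i-w$. The optimality of $w_i$ then implies

$$(e_i-w_i)'\Gamma(e_i-w_i)\le(e_i-w)'\Gamma(e_i-w)+18U.$$

Expand $\Gamma$ using $\|e_i-w\|^2=1+\|w\|^2$, cancel $\sigma^2$, and drop $\sigma^2\|w_i\|^2$ from the left side. Minimizing over $w$, maximizing over $i$ and taking expectations gives the result. ∎
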